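# Mixing tours: the best single tour for the multi-criteria Min and Max $TSP(1,2)$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Given $k$ tours on the same $n$ vertices, is there a tour which takes about $n/k$ edges from each of them? We show that the answer is no, for every $k\ge2$. We also show that, for fixed $k$ and large $n$, the best share that can be guaranteed is $n/(k+\Theta(1))$. This gives, to second order in $k$, the best ratio with which a single tour can approximate the Pareto curve of the $k$-criteria $TSP(1,2)$.

### 1.1. *Approximating with a single tour*

Angel, Bampis, Gourvès and Monnot [ANGEL] study how the error of an approximate Pareto curve depends on its size. For Min $TSP(1,2)$, they reach the error $1/2$ with two tours when $k=2$, and the error $(k-1)/(k+1)$ with $k!$ tours when $k\geq3$. They prove that a single tour cannot guarantee an error below $1-1/k$. For the bicriteria Max $TSP(1,2)$, their threshold for one tour is $1/4$.

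These negative results come from counting: one tour cannot take more than $n/k$ edges from each of $k$ disjoint tours. Their instances are built so that tours can be combined in prescribed proportions. Whether arbitrary tours can be combined in this way does not seem to have been asked.

Let $\varepsilon_k$ be the worst-case error of the best single tour for the $k$-criteria Min $TSP(1,2)$, as $n\to\infty$. We prove that, for an absolute constant $C$ and every $k\ge2$,
$$1-\frac1{k+10^{-6}}\;\le\;\varepsilon_k\;\le\;1-\frac1{k+C}.$$
Both bounds hold for Max $TSP(1,2)$ after division by 2. For fixed $k$, the upper bound is achieved by a randomized polynomial-time algorithm. The lower bound needs no complexity assumption. It shows that the threshold $1-1/k$ is never the true one, and that the second tour used in [ANGEL] to reach $1/2$ is necessary. The constant $C$ is large, so the upper bound is mainly of interest when there are many criteria.

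### 1.2. *Fair representation and linear forests*

Single tours for the biobjective Max TSP are studied in [BAZGAN 13], with ratios about $0.27$ in general and $5/12-\varepsilon$ in the metric case. Algorithms returning polynomially many tours reach better ratios, such as $4/3$ for Min $TSP(1,2)$ with $k$ fixed [MANTHEY 06].

Our question is one of *fair representation* in the sense of [AHARONI 17]. Nearly fair tours exist when all the edges of a complete graph are divided into a fixed number of classes [ALON 20]; see also [HOGAN 26]. Our classes are sparse. Matchings can be mixed with an arbitrarily small loss [CHEKURI 11], and the extra difficulty for tours lies in avoiding short cycles.

The closest work is on *linear forests*, that is, unions of disjoint paths. Christoph et al. [CHRISTOPH 25] show that a $\Delta$-regular graph has a spanning linear forest with $O(n/\Delta)$ paths. They also find a random linear forest containing each edge with probability at least $1/(\Delta/2+O(\log\Delta))$. A recent preprint [PREPRINT 26] announces the linear arboricity conjecture for large constant degree.

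Results of this kind do not provide one forest which is good for all classes at once. Indeed, our negative instances split into $k$ linear forests once $k$ edges are removed, and they still contain no fair one.

### 1.3. *Organization of the paper*

Section 2 gives the definitions and relates $\varepsilon_k$ to the mixing of tours. Section 3 contains the negative result. Section 4 presents the algorithm MIX, which couples two random matchings so that almost all their edges form a linear forest. It also handles unequal shares. Section 5 gives some concluding remarks.

## 2. Generalities

Each edge $e$ of $K_n$ has a distance $\vec d(e)\in\{1,2\}^k$, and $\vec D(T)=\sum_{e\in T}\vec d(e)$. Let $OPT_i$ be the optimum of criterion $i$ alone. A single tour $T$ is an $\varepsilon$-approximate Pareto curve for the Min version iff $\vec D_i(T)\le(1+\varepsilon)OPT_i$ for all $i$. For the Max version, the condition is $\vec D_i(T)\ge(1-\varepsilon)OPT_i$.

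Let $\varepsilon_k(n)$ be the least $\varepsilon$ for which every Min instance on $n$ vertices has such a tour, and put $\varepsilon_k=\limsup_n\varepsilon_k(n)$. Let $\alpha_k(n)$ be the largest $\alpha$ such that any $k$ tours $T_1,\dots,T_k$ admit a tour $T$ with $|T\cap T_i|\ge\alpha n$ for all $i$.

PROPOSITION 1.– *One has $\varepsilon_k(n)=1-\alpha_k(n)$.*

PROOF.– Given $T_1,\dots,T_k$, set $\vec d_i=1$ on $T_i$ and $\vec d_i=2$ elsewhere. Then $OPT_i=n$ and $\vec D_i(T)=2n-|T\cap T_i|$, which gives one inequality. Conversely, in any instance, let $T_i$ be optimal for criterion $i$, with length $n+t_i$. If $|T\cap T_i|\ge\alpha n$, then $\vec D_i(T)\le 2n-\alpha n+t_i\le(2-\alpha)(n+t_i)$. ∎

Every linear forest extends to a tour, so we mostly work with linear forests. All parameters other than $n$ are fixed, and the terms $o(\cdot)$ may depend on them.

## 3. Non-approximability with one tour

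We build a simple graph $G$ whose edges have $k$ colours, each colour forming a 2-factor with few cycles. We call $\lceil k/2\rceil$ of the colours *red* and the others *blue*. Each family has at least $k/3$ colours.

The graph has two parts. A small part forces a nearly spanning linear forest to choose between red and blue. A long sequence of layers then repeats this choice. The small part combines an expander with gadgets, as is usual in hardness proofs for $TSP(1,2)$ [ENGEBRETSEN 01], and uses Meredith's replacement of a vertex by a complete bipartite graph [MEREDITH 73].

### 3.1. *The instances*

For every large even $N$, there is a cubic graph $\Gamma$ on $N$ vertices in which every set $S$ with $|S|\le N/2$ is left by at least $|S|/6$ edges [BOLLOBÁS 88].

**Rings.** For each vertex $X$ of $\Gamma$, take a cycle of nodes $z,p_1,\dots,p_{18},z$. Its 19 links are alternately red and blue, the two links at $z$ being red. For $t=0,1,2$:

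- the link $p_{6t+1}p_{6t+2}$ is a *blue port*;
- the link $p_{6t+4}p_{6t+5}$ is a *red port*;
- the nodes $p_{6t+3}$ and $p_{6t+6}$ are *spare*.

**Ties.** A *tie* joins two ring nodes by two black links through a new middle node. For each ordered pair $(X,Y)$ of adjacent vertices of $\Gamma$, join a red port of $X$ to a blue port of $Y$ by two disjoint ties. Each port is used once. The two ports and the two ties form a cycle.

At this stage the red and black links form disjoint paths. Each path goes from a spare node to an end of a blue port, through a tie, a red port and another tie, and from the other end of the blue port to a spare node. It may pass through a node $z$. The blue and black links form paths in the same way. In both cases the ends are exactly the spare nodes.

A uniformly random pairing of the spare nodes closes each system of paths into $O(\log N)$ cycles in expectation. Fix a pairing for which this bound holds for both systems, and join each pair by a tie.

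**Blocks.** Replace each red link by parallel edges, one of each red colour. Do likewise for the blue links, and replace each black link by $k$ edges, one of each colour. There are $27N$ nodes other than the nodes $z$, and each now meets two edges of every colour.

Replace each of these nodes by a *block* $K_{2k,2k-1}$. The graph $K_{2k,2k}$ splits into $k$ Hamiltonian cycles: index both sides by $\mathbb Z_{2k}$ and use the differences $2i$ and $2i+1$ for the $i$-th cycle. Deleting one vertex splits the block into $k$ Hamiltonian paths, whose ends partition its larger side. Give colour $i$ to the $i$-th path, and attach the two outer edges of colour $i$ to its ends. No parallel edges remain.

**Layers.** Let $m=892k+26$. Let $L_0$ be the set of nodes $z$, add new sets $L_1,\dots,L_m$, and identify each of these sets with $\mathbb Z_N$. Between $L_{j-1}$ and $L_j$ we use the blue colours if $j$ is odd, and the red colours if $j$ is even. Colour $i$ joins $t\in L_{j-1}$ to $t+2i$ and $t+2i+1$ in $L_j$, which gives one cycle of length $2N$. Finally, each blue colour $i$ joins $t$ to $t+i$ inside $L_m$.

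The graph $G$ has $n=27(4k-1)N+(m+1)N=1000kN$ vertices. The edges of colour $i$ form a 2-factor $G_i$ with $O(\log N+k)=o(n)$ cycles.

### 3.2. *Analysis of the instances*

Let $F$ be a linear forest of $G$, and let
$$\rho=\sum_v\big(2-\deg_F(v)\big)=2(n-|F|).$$
We call a ring *red* if $F$ has one edge on each of its red links and none on its blue links. *Blue* rings are defined symmetrically.

LEMMA 1.– *Either all but $38\rho$ rings are red, or all but $38\rho$ rings are blue.*

PROOF.– Call a block *sound* if all its vertices have degree 2 in $F$. Comparing the degree sums of its two sides shows that exactly two edges of $F$ leave it. Since $F$ is acyclic, these two edges are joined by a Hamiltonian path of the block.

Call a ring *sound* if its 18 blocks and the middle blocks of its ties are sound. At most $2\rho$ rings are not sound.

Consider a sound ring. If a middle block took both its outer edges from the same link, then $F$ would contain a cycle through two blocks. So $F$ has one edge on each link of each tie at this ring. Each block $p_t$ then has exactly one further outer edge, and the ring is red or blue.

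A sound red ring cannot be adjacent in $\Gamma$ to a sound blue ring, since two ports and their ties would give a cycle of $F$. Let $S$ be the smaller of the two classes of sound rings. All edges of $\Gamma$ leaving $S$ end at rings which are not sound. Hence $|S|/6\le3\cdot2\rho$, and the lemma follows. ∎

LEMMA 2.– *There is a colour $i$ with $|F\cap G_i|\le\frac nk\big(1-\frac{10^{-6}}k\big)$.*

PROOF.– If $\rho>N/500$, then $|F|<n-N/1000=n(1-10^{-6}/k)$ and we are done. So assume $\rho\le N/500$.

Let $e_0$ count the edges of $F$ between $L_0$ and the blocks. For $j\ge1$, let $e_j$ count those between $L_{j-1}$ and $L_j$. Let $\rho_j$ be the contribution of $L_j$ to $\rho$. For $j<m$ we have $e_j+e_{j+1}=2N-\rho_j$. Therefore $e_{j+2}\le e_j+\rho_j$ for $j\le m-2$.

By Lemma 1, $e_0\le76\rho$ or $e_1\le76\rho$. So $e_j\le77\rho$ for all even $j$, or for all odd $j$. One of the two families of colours thus has at most $39m\rho\le0.078n$ edges of $F$ between consecutive layers.

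Every other edge of this family has both ends in the union of $L_0$, $L_m$ and the blocks. This set has at most $108kN=0.108n$ vertices, so it spans at most that many edges of $F$. The family has at most $0.186n$ edges in total, and one of its colours has at most $0.558\,n/k$. ∎

THEOREM 1.– *For every $k\ge2$ and infinitely many $n$, there are pairwise edge-disjoint tours $T_1,\dots,T_k$ on $n$ vertices such that every tour $T$ satisfies*
$$\min_i|T\cap T_i|<\frac n{k+10^{-6}}.$$

PROOF.– Each $G_i$ has a cycle of length $2N$. Merge its other cycles into this one, one at a time, by exchanging two edges for two new ones. The union of the colours stays $2k$-regular, so for large $N$ the new edges can be chosen outside it. We obtain edge-disjoint tours $T_i$ with $|T_i\setminus G_i|=o(n)$.

For any tour $T$, the set $T\cap G$ is a linear forest after deleting at most one edge. Apply Lemma 2, and note that $\frac1k(1-\frac{10^{-6}}k)<\frac1{k+10^{-6}}$. ∎

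COROLLARY 1.– *For every $k\ge2$, there are arbitrarily large instances of the $k$-criteria Min $TSP(1,2)$ on which every single tour has error greater than $1-1/(k+10^{-6})$. The same holds for Max $TSP(1,2)$ with half this error.*

PROOF.– For the Min version, use Proposition 1. For the Max version, set $\vec d_i=2$ on $T_i$ and $\vec d_i=1$ elsewhere. Then $OPT_i=2n$ and $\vec D_i(T)=n+|T\cap T_i|$. ∎

## 4. A randomized algorithm for mixing tours

In Subsections 4.1 to 4.4, $G=(V,E)$ has $n$ vertices and maximum degree at most $\Delta$. Its edges have weights $\omega_e$ in a fixed finite set of rationals from $(0,1]$. The weights at every vertex sum to the same number $h\ge2^{10}$. We look for a linear forest containing about $2\omega(E')/h$ edges of each of several given sets $E'$. Unless stated otherwise, the constants in $O(\cdot)$ are absolute.

We use hard-core distributions on matchings, as in [KAHN 97]. Lemma 3 is a form of the switching argument of Heilmann and Lieb [HEILMANN 72], and Lemma 4 is the contraction argument of [BAYATI 07]. Revealing a hard-core sample gradually is an idea related to the field dynamics of [CHEN 21].

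### 4.1. *Random matchings*

Let $H$ be a graph with positive *activities* $a_e$. The *hard-core distribution* gives a matching $M$ the probability $\prod_{e\in M}a_e/Z(H)$, where $Z(H)$ is the normalizing sum. Let $q_u(H)=Z(H-u)/Z(H)$ be the probability that $u$ is uncovered, and let $y_e(H)$ be the probability that $e\in M$. Conditioning on an uncovered vertex, or on an edge of $M$, amounts to deleting the vertices involved. We have
$$\frac1{q_u(H)}=1+\sum_va_{uv}\,q_v(H-u),\qquad y_{uv}(H)=a_{uv}\,q_u(H)\,q_v(H-u).\tag{1}$$

LEMMA 3.– *For every vertex $u$, one has $\sum_{w\ne u}|q_w(H-u)-q_w(H)|\le1$. If $H$ is bipartite and $u,w$ are on opposite sides, then $q_w(H-u)\ge q_w(H)$.*

PROOF.– Draw $M$ on $H$ and $M'$ on $H-u$ independently. A vertex $w$ covered by exactly one of them ends a path of $M\triangle M'$. If this path avoids $u$, exchange the two matchings along it. This involution preserves probabilities and changes which matching covers $w$.

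Hence $q_w(H-u)-q_w(H)$ is the probability that the path from $u$ ends at $w$ with an edge of $M$, minus the probability that it ends there with an edge of $M'$. There is at most one path from $u$, which proves the first claim. This path begins with an edge of $M$, and in the bipartite case it reaches $w$ after an odd number of edges. This proves the second claim. ∎

LEMMA 4.– *Suppose that $H$ has degrees at most $\Delta$ and activities at most $2h$, and put $\gamma=1/(1+2h\Delta)$.*

*(i) Unfolding (1) to depth $r$ gives $\ln q_u(H)$ within $(1-\gamma)^r\ln(1/\gamma)$. Changing every $\ln a_e$ by at most $\xi$, within the allowed range, changes $\ln q_u(H)$ by at most $\xi/\gamma$.*

*(ii) Let $P,Q$ be vertex sets of bounded size. Let $f$ and $g$ be bounded functions of the edges of $M$ meeting $P$ and $Q$, respectively. Then $\mathrm{Cov}(f,g)\to0$, uniformly in $H$, as the distance between $P$ and $Q$ grows.*

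PROOF.– All values in the recursion lie in $[\gamma,1]$. View $\ln q_u$ as a function of the numbers $\ln(a_{uv}q_v)$. The absolute values of its partial derivatives sum to $1-q_u\le1-\gamma$. This gives (i).

The probability that the edges of $M$ meeting $P$ form a given matching $M_0$ is
$$\Big(\prod_{e\in M_0}a_e\Big)\,Z\big(H-(P\cup V(M_0))\big)/Z(H).$$
The ratio is a product of boundedly many factors $q_w$, taken in induced subgraphs at vertices within distance 1 of $P$. Conditioning on the edges meeting $Q$ deletes only vertices within distance 1 of $Q$. By (i), each factor is then multiplied by a number tending to 1. ∎

We now choose activities on $G$. For a matching of $G$ or of an induced subgraph, let $\nu_z$ be the sum of $\omega_{zt}$ over the uncovered neighbours $t$ of $z$ in that subgraph.

LEMMA 5.– *There are activities $\lambda_e$ for which $y_e(G)=\omega_e/(h+2)$ for all $e$. They have the following properties.*

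*(i) $\omega_e/2\le\lambda_e\le h\omega_e$.*

*(ii) Call $e$ strong if $\lambda_e\ge h\omega_e/12$. The strong edges at each vertex have total weight at least $h/2$.*

*(iii) For $|X|\le3$ and $z\in V$, the hard-core matching of $G-X$ satisfies $\mathbb E\,\nu_z\le2+|X|$ and $\mathbb E(1+\nu_z)^4=O(1)$.*

PROOF.– Put $x_e=\omega_e/(h+2)$. The sum of $x$ at each vertex is less than 1. Inside a set of $s\ge3$ vertices, its sum is at most $s\min(s-1,h)/(2h+4)<(s-1)/2$. By Edmonds' description [EDMONDS 65], $x$ lies in the interior of the matching polytope. Hence the convex function
$$\psi(\theta)=\ln Z(G)-\sum_ex_e\theta_e,\qquad\text{with activities }\exp(\theta_e),\tag{2}$$
tends to infinity with $\|\theta\|$. Its gradient is $y-x$, so its minimizer provides $\lambda$.

Every vertex is uncovered with probability $\eta=2/(h+2)$. By (1),
$$\lambda_{uv}=\frac{\omega_{uv}}{2q_v(G-u)}.\tag{3}$$
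Let $\lambda^*=\max_e\lambda_e$. By (1), and Lemma 3 applied to $G-v$,
$$\frac1{q_v(G-u)}=1+\sum_{z\ne u}\lambda_{vz}q_z(G-u-v)\le1+\sum_z\lambda_{vz}q_z(G-v)+\lambda^*=\frac1\eta+\lambda^*.$$
With (3), this gives $\lambda^*\le1/\eta$, and then $\lambda_e\le\omega_e/\eta\le h\omega_e$. The lower bound in (i) is immediate from (3).

Lemma 3 gives $\sum_v\omega_{uv}q_v(G-u)\le h\eta+1\le3$. So the edges $uv$ with $q_v(G-u)\le6/h$ have total weight at least $h/2$. They are strong by (3).

Finally, $\mathbb E\,\nu_z=h\eta\le2$ in $G$. By Lemma 3, each deleted vertex adds at most 1 to this mean, whatever the size of $X$. Expanding one factor $\nu_z$ and conditioning on the corresponding uncovered vertex, we get
$$\mathbb E_{G-X}\,\nu_z^p\le(2+|X|)\max_t\mathbb E_{G-X-t}(1+\nu_z)^{p-1}.$$
Induction on $p$ proves (iii). ∎

### 4.2. *The algorithm* MIX

We first describe how one matching is revealed. Draw $M$ on $G$ with activities $\lambda$. Draw a partition $V=A\cup B$ uniformly among those in which every edge of $M$ has one end in each part. Give each edge $e$ an independent uniform label $U_e\in[0,1]$.

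Put $h_j=h2^{-j}$ and $\kappa_j=h_j^{-1/2}$. Let $J$ be the first index with $h_J<2^{10}$. Then $\sum_{j<J}\kappa_j\le1/4$.

Initially, $H$ is the bipartite graph formed by the edges of $G$ between $A$ and $B$, and every $u\in B$ has *level* $s_u=1$. An edge $uv$ of $H$, with $u\in B$, always has activity $a_{uv}=2\lambda_{uv}s_u$. For each *round* $j=0,\dots,J-1$, we go through the vertices $u$ in a fixed order and perform the step of Table 1.

> **Step $(j,u)$**
>
> If $u\notin B$, or $u$ is no longer in $H$, do nothing. Otherwise:
> 1. Compute $q=q_u(H)$ and the numbers $y_{uv}=y_{uv}(H)$.
> 2. If $q>\kappa_j$, mark $u$ as *spoiled* for the rest of the process.
> 3. Set $p=\dfrac1{2(1-\min(q,\kappa_j))}$ and replace $s_u$ by $(1-p)s_u$.
> 4. If some $uv\in M$ has $U_{uv}>s_u$, then *expose* it and delete $u$ and $v$ from $H$.
> 5. *Keep* the exposed edge if $u$ is not spoiled and $y_{uv}\le1/8$.

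**Table 1.** *One step of the revealing process.*

The *history* consists of $(A,B)$ and the outcomes of the steps performed so far. It determines $H$, the levels and the kept edges. Edges of $M$ which are not yet exposed are *hidden*.

LEMMA 6.– *Given the history, the hidden edges form a hard-core matching of $H$. Given also $M$, the labels are independent, and the law of $U_e$ depends only on the history and on whether $e\in M$. Step $(j,u)$ exposes $uv$ with probability $p\,y_{uv}$. Throughout round $j$, every $u\in B$ in $H$ satisfies*
$$2^{-j-2}\le s_u\le2^{-j}.\tag{4}$$

PROOF.– A compatible partition has probability $2^{|M|-n}$. A given history confines the label of each exposed edge to a known interval, and that of each hidden edge $uv$ to $[0,s_u]$. So each hidden edge contributes a factor $2\lambda_{uv}s_u$, and the other factors depend only on the history. The first three claims follow.

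For (4), note that $(1-2\kappa_j)/2\le1-p\le1/2$ and $\prod_{j<J}(1-2\kappa_j)\ge1/2$. ∎

By Lemma 6, the process can be run from $(A,B)$ alone, by drawing each outcome with its conditional probability. Call $u$ *active* at one of its steps if it lies in $B$, is in $H$, and is not spoiled after line 2. The choice of $p$ ensures that an active vertex exposes an edge with probability exactly $1/2$. This lets us synchronize two copies of the process, as in Table 2.

> **MIX**
> 1. Draw $(A,B)$ as above and forget $M$.
> 2. Run two copies of the process with this partition. Let $F$ be the union of the edges kept so far. At step $(j,u)$:
>    - If $u$ is active in both copies, toss one fair coin. On tails, neither copy exposes an edge. On heads, the copies expose edges $uv_1$ and $uv_2$ with their correct conditional laws. These are coupled so that, if both edges are kept, $v_1$ and $v_2$ lie in different components of $(V,F)$.
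>    - Otherwise, perform the step independently in the two copies.
> 3. Return $F$.

**Table 2.** *Algorithm* MIX.

### 4.3. *Analysis of* MIX

LEMMA 7.– *The coupling in Table 2 exists. The two copies keep disjoint sets of edges, and $F$ is a linear forest.*

PROOF.– We use induction on the steps. Suppose that $u$ is active in both copies, so that it is isolated in $F$.

In either copy, a possible partner $v$ is not covered by the edges kept in that copy. So $v$ is an end of its path in $F$. Given heads, an edge $uv$ which would be kept has probability $y_{uv}/(1-q)\le1/4$. Hence each copy keeps an edge into a given path $P$ with probability $\pi_i(P)\le1/2$.

Group the outcomes of each copy by path, with one more group for the edges which are not kept. The only forbidden pairs of groups are the pairs $(P,P)$. The supply and demand form of Hall's condition therefore reduces to $\pi_1(P)\le1-\pi_2(P)$, which holds. With this coupling, the kept edges are distinct and create no cycle.

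Now consider the first step of $u\in B$ at which it is not active in both copies. Until then, exposures at $u$ were simultaneous. So either both copies have already deleted $u$, or neither has and $u$ has just been spoiled in one of them. In the second case, at most one edge at $u$ is ever kept. It joins an isolated vertex to an end of another path. ∎

Each copy has the law of the process of Table 1. It remains to show that this process loses few edges.

Fix a round $j$ and an ordered pair $e=(u,v)$ of adjacent vertices. Let $\mathcal F_e$ be the history just before step $(j,u)$. Let $I_e$ indicate that, at this moment, $u\in B$, the edge $e$ is hidden, and
$$q_u(H)>\kappa_j/2\quad\text{or}\quad y_e(H)>1/16.\tag{5}$$
An edge of $M$ which is not kept has either $U_e\le2^{-J}$, or $I_e=1$ in some round. The slack in (5) will be used in Subsection 4.4.

We compare $I_e$ with a variable that depends only on $M$, the partition and the labels near $e$. For $w\in\{u,v\}$, let $z$ range over the neighbours of $w$ in $G-u-v$, and define:

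- $m_w$ is the total weight of the strong edges $wz$ such that $z$ and $w$ are on opposite sides, and $z$ is uncovered or its edge in $M$ has label at most $2^{-j-2}$;
- $\beta_z$ indicates that $z$ is uncovered or its edge in $M$ has label at most $2^{-j}$.

With $C_1=64^5\cdot432^4$, put
$$\Phi_w=\mathbf 1[m_w<h_j/64]+\frac{C_1}{h_j^3}\sum_z\omega_{wz}\beta_z(1+\nu_z)^4,\qquad Y_e=\mathbf 1[e\in M,\ U_e\le2^{-j}]\,(\Phi_u+\Phi_v).$$

LEMMA 8.– *One has $\mathbb E[I_e\mid\mathcal F_e]\le\mathbb E[Y_e\mid\mathcal F_e]$ and $\mathbb E\,Y_e=O\big(y_e(G)/(h\,h_j)\big)$.*

PROOF.– We begin with the second claim. Condition on $M\ni e$, on $U_e$ and on the side of $u$. Then $m_w$ is a sum of independent variables in $[0,1]$, one for each other edge of $M$ and one for each uncovered vertex. By Lemma 5(ii), its mean is at least $(h/2-1)2^{-j-3}\ge h_j/32$. Chernoff's bound gives
$$\Pr[m_w<h_j/64]\le \exp(-h_j/256).$$
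Moreover, the conditional mean of $\beta_z$ is at most $2^{-j}+\mathbf 1[z\text{ is uncovered}]$. Now average over $M\ni e$, using Lemma 5(iii) with $X=\{u,v\}$ and with $X=\{u,v,z\}$. The sum in $\Phi_w$ has mean $O(h2^{-j}+1)=O(h_j)$. Thus $\mathbb E\,Y_e=O(y_e(G)\,2^{-j}h_j^{-2})$, as claimed.

For the first claim, fix a history in which $u\in B$, the edge $e$ is in $H$, and (5) holds. For other histories, $I_e=0$. Write $\mathbb E'$ for the expectation given this history and $e\in M$. Under this conditioning, $U_e\le2^{-j}$ by (4). So it is enough to prove that $\mathbb E'\Phi_w\ge1$ for some $w\in\{u,v\}$.

By (4) and Lemma 5, every edge $f$ of $H$ has $a_f\le2h_j\omega_f$, and the strong ones have $a_f\ge h_j\omega_f/24$. Let $H'=H-u-v$, and put $R_w=\sum_za_{wz}q_z(H')$, where $z$ ranges over the $H$-neighbours of $w$ in $H'$. Then
$$Z(H-v)=(1+R_u)Z(H'),\qquad Z(H-u)=(1+R_v)Z(H').$$
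Since $H$ is bipartite, Lemma 3 gives $Z(H)Z(H')\ge Z(H-u)Z(H-v)$. Therefore
$$q_u(H)\le\frac1{1+R_u},\qquad y_e(H)=\frac{a_eZ(H')}{Z(H)}\le\frac{2h_j}{(1+R_u)(1+R_v)}.$$
By (5), some $w\in\{u,v\}$ has $R_w<6\sqrt{h_j}$.

Let $W$ be the set of vertices of $H'$ joined to $w$ by a strong edge of $H$, and put $\mu=\sum_{z\in W}\omega_{wz}$. By (4), $m_w\le\mu$, and $\beta_z=1$ for $z\in W$. If $\mu<h_j/64$, then $\Phi_w\ge1$ and we are done. So assume $\mu\ge h_j/64$.

Put $S_z=\mathbb E'\nu_z$. By Lemma 6, $S_z=\sum_t\omega_{zt}q_t(H')$, where $t$ ranges over the $G$-neighbours of $z$ in $H'$. By (1) and Lemma 3,
$$\frac1{q_z(H')}\le1+2h_j(S_z+1)\le3h_j(1+S_z).$$
It follows that
$$\sum_{z\in W}\frac{\omega_{wz}}{1+S_z}\le72R_w<432\sqrt{h_j}.$$
We apply Jensen's inequality twice, first under $\mathbb E'$ and then with the weights $\omega_{wz}/\mu$:
$$\sum_{z\in W}\omega_{wz}\,\mathbb E'(1+\nu_z)^4\ge\sum_{z\in W}\omega_{wz}(1+S_z)^4\ge\mu\Big(\frac\mu{432\sqrt{h_j}}\Big)^4\ge\frac{h_j^3}{C_1}.$$
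Hence $\mathbb E'\Phi_w\ge1$. ∎

As Section 3 shows, a bound on expectations does not by itself give a fair forest. We need the losses to be small in a typical outcome.

LEMMA 9.– *There is an absolute constant $C_0$ such that, for each $E'\subseteq E$, with probability $1-o(1)$, the number of kept edges in $E'$ is at least*
$$\Big(1-\frac{C_0}h\Big)\frac{\omega(E')}{h+2}-o(n).$$

PROOF.– Fix a round $j$. All sums over $e$ below run over both orientations of the edges of $E'$.

Each $Y_e$ is bounded in terms of $h$ and $\Delta$. It depends only on the data attached to the edges meeting the ball of radius 2 around $e$. Given $M$, the sides and labels in distant balls are independent. By Lemma 4(ii), $\mathrm{Cov}(Y_e,Y_{e'})\to0$ as the distance between $e$ and $e'$ grows. Since degrees are bounded, $\mathrm{Var}\sum_eY_e=o(n^2)$. The same argument applies to $|M\cap E'|$, and to the number of edges of $M\cap E'$ with label at most $2^{-J}$.

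Put $W_e=I_e-Y_e$ and $X_e=W_e-\mathbb E[W_e\mid\mathcal F_e]$. By Lemma 8, $I_e\le Y_e+X_e$. If the step of $e$ is not later than that of $e'$, then
$$\mathbb E[X_eX_{e'}]=\mathbb E\big[\mathrm{Cov}(W_e,W_{e'}\mid\mathcal F_{e'})\big].$$
Given $\mathcal F_{e'}$, the variables $W_e$ and $W_{e'}$ are bounded functions of $M$ and the labels near $e$ and $e'$, respectively. By Lemma 6, we can average over the labels and apply Lemma 4(ii) in the current graph $H$. So this covariance also tends to 0 uniformly with the distance, and $\mathbb E(\sum_eX_e)^2=o(n^2)$.

We now apply Chebyshev's inequality to these boundedly many sums. With probability $1-o(1)$, and up to $o(n)$, the set $M\cap E'$ has $\omega(E')/(h+2)$ edges. Again up to $o(n)$, the fraction of them which is not kept is at most
$$2^{-J}+\sum_{j<J}O\Big(\frac1{h\,h_j}\Big)=O\Big(\frac1h\Big).\qquad∎$$

### 4.4. *Running time*

LEMMA 10.– MIX *can be implemented in polynomial time so that it always returns a linear forest, and Lemma 9 holds for each copy.*

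PROOF.– In this proof, constants may depend on all the fixed parameters. By (1) and Lemma 4(i), any $q_u$ or $y_e$ can be computed with inverse polynomial relative error in polynomial time. It suffices to unfold (1) to depth $O(\log n)$.

To compute $\lambda$, minimize (2) over the box given by Lemma 5(i). The Hessian of $\psi$ is the covariance matrix of the edge indicators. For every vector $c$ and every edge $e$, conditioning on all the other edges gives $\mathrm{Var}(\sum_{f\in M}c_f)=\Omega(c_e^2)$. Indeed, with probability bounded away from 0, these other edges leave both ends of $e$ uncovered. The eigenvalues of the Hessian thus lie between $\Omega(1/n)$ and $O(n)$.

So a projected gradient step of length $\Theta(1/n)$ contracts distances by a factor $1-\Omega(n^{-2})$. Using approximate gradients, we obtain $\lambda$ to any inverse polynomial precision in polynomial time. By Lemma 4(i), we can then estimate all the numbers $q$ and $y_{uv}$ in Table 1 with relative error $n^{-2}$.

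Consider the process of Table 1 with the exact law of $M$, but with these estimates used in lines 2, 3 and 5. The estimates are functions of the history, so Lemma 6 still holds. A failed test still implies (5), so Lemmas 8 and 9 hold as well.

We simulate this process. To draw $(A,B)$, we sample $M$ one vertex at a time from estimated probabilities. At an active vertex, we expose an edge with probability exactly $1/2$ and choose it in proportion to the estimates. The bound $1/4$ in Lemma 7 remains valid, and the coupling is a transportation problem of bounded size. At other vertices we use the estimated probabilities directly. Each of the $O(n)$ draws is within $O(n^{-2})$ of the intended one in total variation. The total error is $o(1)$. ∎

### 4.5. *Application to the $k$-criteria $TSP(1,2)$*

THEOREM 2.– *There is an absolute constant $C$ with the following property. Fix an integer $\Delta$, a rational $h\ge2$ and a finite set of rational weights in $(0,1]$. Let $G$ be a graph on $n$ vertices, of maximum degree at most $\Delta$, whose edges carry such weights $\omega_e$, with sum at most $h$ at each vertex. A randomized polynomial-time algorithm returns a linear forest $F$ of $G$ such that, for each $E'\subseteq E(G)$, with probability $1-o(1)$,*
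$$|F\cap E'|\ge\frac{2\,\omega(E')}{h+C}-o(n).$$

PROOF.– Let $h'=h+2^{10}+\lceil2C_0\rceil$ and $t=\lceil h'\rceil$. Take $t+1$ copies of $G$. For each vertex $v$, join its copies pairwise by edges of weight $(h'-\sum_{e\ni v}\omega_e)/t$. All weighted degrees now equal $h'$.

Run MIX and keep the part of the forest lying in the first copy of $G$. By Lemmas 7, 9 and 10, the inequality holds with the factor
$$\frac2{h'+2}\Big(1-\frac{C_0}{h'}\Big)\ge\frac2{h'+2+4C_0}.\qquad∎$$

COROLLARY 2.– *Fix positive rationals $\theta_1,\dots,\theta_k$ with sum 1 and maximum $\delta$. Any $k$ tours $T_1,\dots,T_k$ on $n$ vertices admit a tour $T$ with*
$$|T\cap T_i|\ge\frac{\theta_in}{1+C\delta}-o(n)\qquad\text{for all }i.$$
*In particular, $\alpha_k(n)\ge1/(k+C)-o(1)$.*

PROOF.– Apply Theorem 2 to the union of the tours, with $\omega_e=\max\{\theta_i/\delta: e\in T_i\}$ and $h=2/\delta$. With probability $1-o(1)$, the inequality holds for all $k$ sets $E'=T_i$. ∎

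By Theorem 1, the order $\delta$ of the relative loss is optimal for equal shares.

THEOREM 3.– *For each fixed $k\ge2$, a randomized polynomial-time algorithm returns one tour which, with probability $1-o(1)$, is a $\big(1-\frac1{k+C}+o(1)\big)$-approximate Pareto curve for the $k$-criteria Min $TSP(1,2)$. The same holds for Max $TSP(1,2)$ with half this error.*

PROOF.– Call an edge *good* for criterion $i$ if its $i$-th distance is 1 in the Min version, or 2 in the Max version. Compute a largest set $E_i$ of good edges with at most two at each vertex. This is a simple 2-matching problem, which is polynomial. Put $g_i=|E_i|\le n$. No tour has more than $g_i$ good edges for criterion $i$.

Apply Theorem 2 to $\bigcup_iE_i$, with unit weights and $h=2k$, and extend the forest to a tour $T$. Put $\alpha=1/(k+C)$. With probability $1-o(1)$, the tour has at least $\alpha g_i-o(n)$ good edges for every $i$. For the Min version,
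$$\frac{\vec D_i(T)}{OPT_i}\le\frac{2n-\alpha g_i}{2n-g_i}+o(1)\le2-\alpha+o(1).$$
For the Max version,
$$\frac{\vec D_i(T)}{OPT_i}\ge\frac{n+\alpha g_i}{n+g_i}-o(1)\ge\frac{1+\alpha}2-o(1).\qquad∎$$

## 5. Concluding remarks

Counting edges is not the only obstacle to approximating a Pareto curve with one tour. Short cycles form a second obstacle, and its cost is that of a bounded number of additional criteria: $1/(1-\varepsilon_k)-k$ stays between two positive constants. The same estimate holds for randomized polynomial-time algorithms, although they do not know the optimal tours.

We have not optimized the constants $10^{-6}$ and $C$. We do not know whether $1/(1-\varepsilon_k)-k$ converges, and the exact value of $\varepsilon_2$ remains open. Our algorithm also relies on symmetric distances, since the two matchings share one random partition. It would be interesting to know whether directed tours can be mixed with the same loss.
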